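# HOW MUCH χ² PROTECTION SURVIVES ITERATION IN POLICY MIRROR DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regression-based policy mirror descent (PMD) implicitly adds a χ² penalty to every update. One χ²-regularized step is known to resist reward overoptimization: with reward error $\epsilon$ and comparator coverage $C$, a tuned step has regret $O(\sqrt{C\epsilon^2})$. Training takes many steps and resets the reference after each. We determine how much protection remains at the best checkpoint. When only $\eta=C\epsilon^2$ is known, no choice of KL and χ² coefficients retains the one-step guarantee, and the optimal worst-case regret is $(1+o(1))/\log_2(1/\eta)$. At fixed coverage, induced and explicit coefficients have different rates. With $\Lambda=\log(1/\epsilon^2)$, constant coefficients give regret $\Theta(1/\Lambda)$, and we compute the leading constant. The coefficient induced by regression at small update temperatures gives $\exp(-(1+o(1))\sqrt{\Lambda\log\Lambda})$. The best exponent of $\epsilon$ attainable by a prescribed schedule is $2/5$. Finally, a parameter-free transformation of the reward restores regret $\sqrt{5C\epsilon^2}$ for zero-temperature mean-baseline updates.

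## 1 INTRODUCTION

Language models are often trained against a reward that is accurate on typical responses and wrong on rare ones. Optimization can amplify those rare responses until true performance falls (Gao et al., 2023). A χ² penalty relative to the base policy limits this amplification. With a suitable coefficient, it achieves the optimal dependence on reward error and coverage (Huang et al., 2025a;b).

The same penalty appears implicitly in regression-based PMD. Xu et al. (2026) derive it for the mean baseline, and Sakhi et al. (2026) interpret the resulting targets as pessimistic. Anonymous (2027) characterizes the coefficient induced by every baseline temperature at or above the update temperature. That work shows that reward variation caps the coefficient, and it proposes explicit coefficients that exceed the cap.

These penalties are measured from the rollout policy, which changes at every iteration. For KL regularization, resetting the reference only changes the effective coefficient: $T$ steps at temperature $\beta$ equal one step at temperature $\beta/T$. Selecting a checkpoint is therefore a way of tuning the penalty. We ask whether checkpoint selection can also replace tuning for the χ² penalty, and whether the answer depends on the coefficient being induced or explicit.

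The first answer is negative. We allow the coefficients to depend on the entire reward distribution and let an oracle select the checkpoint. The best guarantee in terms of $C\epsilon^2$ is still only logarithmic, and we determine its leading constant.

The second answer is that the distinction changes the rate. At fixed coverage, a constant χ² coefficient improves on KL regularization by only a constant factor. The induced coefficient shrinks as the policy concentrates. At small update temperatures, this gives regret below every power of $1/\log(1/\epsilon)$ and above every power of $\epsilon$. The cap imposed by reward variation thus improves robustness. We also find the best exponent for prescribed schedules and give a reward transformation that recovers the one-step guarantee.

## 2 Background and related work

We describe the updates, the one-step guarantees that serve as our benchmark, and the closest results on iteration.

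### 2.1 Mixed updates with a moving reference

Fix a prompt, a finite response space, a full-support base policy $\mu$, and a training reward $r$ with values in $[0,1]$.

**Mixed steps.** Starting from $\pi_0=\mu$, define

$$
\pi_{t+1}=\arg\max_{\pi\ll\pi_t}\Big\{\mathbb E_\pi r-\beta_t\,\mathrm{KL}(\pi\|\pi_t)-\tfrac{\xi_t}{2}\chi^2(\pi\|\pi_t)\Big\}, \tag{1}
$$

where $\chi^2(\pi\|\pi_t)=\mathbb E_{\pi_t}(\pi/\pi_t-1)^2$. The coefficients are nonnegative, and their total strength $s_t=\beta_t+\xi_t$ is positive.

**Two-temperature regression.** For a baseline temperature $b$, let $V_t=b\log\mathbb E_{\pi_t}e^{r/b}$, with $V_t=\mathbb E_{\pi_t}r$ at $b=\infty$. Regression minimizes $\mathbb E_{\pi_t}(\beta_t\log w-r+V_t)^2$ over ratios $w=\pi/\pi_t$ of normalized policies. Suppose that $\pi_t$ has full support, $r$ is nonconstant, and $0<\beta_t\le b$. Anonymous (2027, Proposition 1) shows that the minimizer is unique and satisfies

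$$
\beta_t\log w+\xi_t w=r-V_t \tag{2}
$$

for a unique $\xi_t\ge0$. It equals the step (1) with these coefficients. We call $\xi_t$ the induced coefficient. This is the only result from the cited literature that our proofs require. Proposition 2 of the same work bounds $\xi_t$ by half the standard deviation of the rollout reward.

### 2.2 Reward error and coverage

**The error model.** We use the setting of Huang et al. (2025b). Write $\|h\|^2=\mathbb E_\mu h^2$. An instance consists of $(\mu,r)$, a true reward $r^\star$ with values in $[0,1]$, and a comparator $\pi^\star$. It has error $\epsilon$ and coverage $C$ if

$$
\|r-r^\star\|\le\epsilon,\qquad \|\pi^\star/\mu\|^2\le C.
$$

The regret of a policy is $\mathrm{Reg}(\pi)=\mathbb E_{\pi^\star}r^\star-\mathbb E_\pi r^\star$.

**One-step guarantees.** χPO obtains guarantees under this notion of coverage through mixed KL–χ² regularization (Huang et al., 2025a). That work also gives an example in which KL regularization alone converges logarithmically. For a sampled implementation of one pure χ² step, Huang et al. (2025b, Theorem 4.1) prove regret $O(\sqrt C\epsilon+\xi C+\epsilon^2/\xi)$. Tuning $\xi$ gives the optimal order $\sqrt{C\epsilon^2}$. Their Theorem 3.1 gives $\widetilde O((C\epsilon^2)^{1/3})$ for tuned Best-of-$N$. Laidlaw et al. (2025) also use χ² regularization against reward hacking, and Kwa et al. (2024) show that KL regularization can fail under heavy-tailed errors. All of these results keep the reference fixed.

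### 2.3 Iterated updates and scope of our analysis

Xu et al. (2026) describe mean-baseline regression as an online counterpart of χPO and analyze its improvement of the training reward. Huang et al. (2026) show that reference resets make optimization efficient under base-model coverage, including for regression methods. Arnal et al. (2025) analyze a related improvement scheme with truncated targets. These guarantees are stated for the reward being optimized.

We study regret under a different, true reward. To our knowledge, neither upper nor lower bounds on this regret were known for iterated χ² steps. Our analysis uses exact population updates, so the losses we identify occur without sampling or fitting error.

## 3 THE REGRET OF ITERATED KL–χ² REGULARIZATION

A *rule* deterministically assigns a sequence $(\beta_t,\xi_t)_{t\ge0}$ to each pair $(\mu,r)$. This includes regression, trust regions, reward normalization, and prescribed schedules. Its worst-case regret at the best checkpoint is

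$$
\mathcal R(C,\epsilon)=\sup\ \inf_{t\ge0}\ \mathrm{Reg}(\pi_t),
$$

where the supremum ranges over instances with error $\epsilon$ and coverage $C$. A lower bound on $\mathcal R$ applies to every stopping criterion. We write $\Lambda=\log(1/\epsilon^2)$. Appendix A contains all proofs.

With a fixed reference, one family of χ²-regularized policies contains a policy of regret $O(\sqrt{C\epsilon^2})$ for every $C$ and $\epsilon$. Our first result shows that the iterates of (1) cannot serve as such a family.

**Proposition 1 (The limit of all coefficient rules).** *As $\eta\downarrow0$,*

$$
\inf_{\text{rules}}\ \sup_{C\epsilon^2\le\eta}\mathcal R(C,\epsilon)=\frac{1+o(1)}{\log_2(1/\eta)},
$$

*where the rule may depend on $\eta$.*

The hard instances have $\log C=O(\log^2(1/\eta))$. Hence no single rule has regret $O((C\epsilon^2)^\alpha)$ for any $\alpha>0$, even with additional powers of $\log C$. In this worst case, selecting a checkpoint is much weaker than selecting $N$ in Best-of-$N$. The lower bound uses only that each update multiplies probabilities by a nondecreasing convex function of the reward.

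Proposition 1 lets coverage grow as the error shrinks. We next fix the coverage and examine particular rules, beginning with regression.

**Proposition 2 (The induced coefficient).** *Fix $C>1$ and $b\in(0,\infty]$. As $\epsilon\downarrow0$, regression with baseline temperature $b$ and update temperatures $0<\beta_t\le\epsilon$ satisfies*

$$
\mathcal R(C,\epsilon)=\exp\Big(-(1+o(1))\sqrt{\Lambda\log\Lambda}\Big).
$$

*The lower bound holds for every rule, possibly depending on $C$ and $\epsilon$, that satisfies*

$$
s_t\ge c\,\min_V\mathbb E_{\pi_t}|r-V| \tag{3}
$$

*for a fixed $c\in(0,1]$. Regression satisfies (3) with $c=1/(1+e^{1/b})$ at all update temperatures in $(0,b]$.*

All fixed baseline temperatures therefore share the same leading exponent, and no schedule of update temperatures improves it. Condition (3) also covers coefficients proportional to the reward standard deviation. Up to the $o(1)$ term, regression is optimal in this class.

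### 3.1 Explicit Coefficients

An explicit objective can hold the coefficient constant or follow a schedule. We consider both choices.

**Constant coefficients.** Let $W$ be the principal Lambert function. For coefficients $(\beta,\xi)$, let $w_{\max}>1$ solve $\beta\log w+\xi(w-1)=1$, and set $\rho=(\beta+\xi)\log w_{\max}$.

**Proposition 3 (Constant coefficients).** *Fix $C>1$ and $(\beta_t,\xi_t)=(\beta,\xi)$. As $\epsilon\downarrow0$,*

$$
\mathcal R(C,\epsilon)=(1+o(1))\,\frac{\rho\,W\big((C-1)/e\big)}{\Lambda}.
$$

Pure KL has $\rho=1$. Pure χ² has $\rho=\xi\log(1+1/\xi)$, which increases with $\xi$. A stronger χ² penalty thus gives a worse guarantee, because many small steps approach an exponential tilt. Anonymous (2027) uses $\beta=0.001$ and $\xi=0.1,0.3,1$. The corresponding values of $\rho$ are approximately $0.24$, $0.44$, and $0.69$.

**Prescribed schedules.** A schedule is one coefficient sequence used for all instances and error levels. It may violate (3), which allows a polynomial rate.

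**Proposition 4 (The best schedule exponent).** *The schedule $\beta_t=0$, $\xi_t=2^{-2^t}$ satisfies*

$$
\mathcal R(C,\epsilon)\le2\,(C^2\epsilon)^{2/5}\qquad\text{for all }C\ge1,\ \epsilon>0.
$$

*For every schedule, $C>1$, and $\alpha>2/5$, we have $\limsup_{\epsilon\downarrow0}\epsilon^{-\alpha}\mathcal R(C,\epsilon)=\infty$.*

These rates have a common explanation. The ability to separate responses with similar rewards grows at most as the *sum* $\sum_t1/s_t$. A rare response whose reward exceeds theirs by $1/2$ is amplified at least by the *product* $\prod_t(1+1/(2s_t))$. Each rule determines how large the sum becomes before the product reaches $1/\epsilon^2$.

### 3.2 Restoring the One-Step Guarantee

Proposition 1 shows that a remedy must change more than the coefficients. We apply a concave transformation to the reward.

For a nonconstant reward $u$, the *zero-temperature mean-baseline step* is $\pi_{t+1}\propto\pi_t\,(u-\mathbb E_{\pi_t}u)_+$. It is the step (1) for $u$ with $\beta_t=0$ and $\xi_t=\mathbb E_{\pi_t}(u-\mathbb E_{\pi_t}u)_+$. Take the first step with $u_0=r$ and record $\theta_1=\mathbb E_\mu r$. For $t\ge1$, use the following reward on the support of $\pi_t$ and update the recorded value:

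$$
u_t=-\frac1{r-\theta_t},\qquad \theta_{t+1}=\theta_t-\frac1{\mathbb E_{\pi_t}u_t}. \tag{4}
$$

Stop when $r$ is constant on the support. The method stores one scalar and uses only the current rollout policy.

**Proposition 5 (Reciprocal rewards).** *The iteration (4) is well defined and terminates. For $t\ge1$, it satisfies $\pi_t\propto\mu\,(r-\theta_t)_+$. On every instance,*

$$
\min_t\mathrm{Reg}(\pi_t)\le\sqrt{5C\epsilon^2}.
$$

Every iterate after $\pi_0$ is thus a χ²-regularized optimum relative to the *base* policy. For $C\ge2$ and $C\epsilon^2\le1$, the order cannot be improved by policies whose ratio to $\mu$ depends only on $r$. To see this, take $r=0$ and set $r^\star=\sqrt C\epsilon$ on one response of mass $1/C$, with zero true reward elsewhere.

| Update | Regret at the best checkpoint | Regime |
|---|---|---|
| Best coefficient rule | $(1+o(1))/\log_2(1/\eta)$ | all $C\epsilon^2\le\eta$ |
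| Constant coefficients | $(1+o(1))\,\rho\,W((C-1)/e)/\Lambda$ | fixed $C$ |
| Induced coefficient, $\beta_t\le\epsilon$ | $\exp(-(1+o(1))\sqrt{\Lambda\log\Lambda})$ | fixed $C$ |
| Repeated squaring of $\xi_t$ | $O(\epsilon^{2/5})$, the best schedule exponent | fixed $C$ |
| Reciprocal rewards | at most $\sqrt{5C\epsilon^2}$ | all $C,\epsilon$ |

Table 1. Worst-case regret with a moving reference.

### 3.3 From Worst-Case Rates to Training

The preceding rates concern one prompt, exact updates, and an oracle checkpoint. They do not rank the methods at a particular error level or describe the stability of neural fitting. Two further points affect their interpretation.

**Remark 1 (A floor on the strength).** If $s_t\ge s>0$ at every step, then for $\Lambda\ge1$ and $\epsilon^2<1-1/C$,

$$
\mathcal R(C,\epsilon)\ge\Big(1-\frac1C-\epsilon^2\Big)\frac{s\log(1+1/(2s))}{4\Lambda}.
$$

Regression at a fixed positive update temperature therefore cannot beat the logarithmic rate as $\epsilon\downarrow0$, although this floor is small when $\beta$ is small. The population pass-rate rule $\xi_t=\mathbb E_{\pi_t}r$ of Anonymous (2027) obeys the same bound with $s=1/4$.

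**Remark 2 (Binary verifiers).** With a deterministic binary training reward, every step preserves relative probabilities among accepted responses. Our separations require graded rewards. They also apply to a random binary judge under explicit or mean-baseline updates, since those population updates depend only on its acceptance probability.

## 4 Conclusion and Future Work

Resetting the reference removes most of the worst-case protection of a χ² penalty. What remains depends on how the coefficient evolves. Constant coefficients have the logarithmic rate of KL regularization, induced coefficients have an intermediate rate, and repeated squaring attains the best schedule exponent. Reciprocal rewards recover the fixed-reference guarantee. They can be large near the threshold, so their estimation from small rollout groups remains to be studied, as does checkpoint selection shared across prompts.

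## AI USE STATEMENT

This manuscript and its proofs were produced by an AI system. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

The paper reports no experiments. Sections 2 and 3 give the assumptions, and Appendix A proves the results.

## A PROOFS FOR ITERATED REGULARIZATION

Throughout, $m_t=\mathbb E_{\pi_t}r$, $v=\mathbb E_{\pi^\star}r$, and $G_t=v-m_t$.

### A.1 COMMON ESTIMATES

For $\beta_t>0$, let $g_t$ be the inverse of $w\mapsto\beta_t\log w+\xi_t(w-1)$. For $\beta_t=0$, let $g_t(u)=(1+u/\xi_t)_+$. The optimality conditions for the strictly concave problem (1) give

$$
\pi_{t+1}=\pi_t f_t(r),\qquad f_t(x)=g_t(x-\lambda_t),
$$

where $\lambda_t$ normalizes the policy. Thus $\pi_T=\mu F_T(r)$ with $F_T=\prod_{t<T}f_t$.

**Lemma 1.** *The functions $g_t$, $f_t$, and all products of the $f_t$ are nonnegative, nondecreasing, convex, and log-concave. Moreover,*

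$$
g_t(u)\ge1+u/s_t,\qquad \xi_tg_t(u)\le\xi_t+u_+,\qquad m_t\le\lambda_t\le m_{t+1}. \tag{5}
$$

*Proof.* Where $g_t>0$, we have $g_t'=g_t/(\beta_t+\xi_tg_t)$. Hence $g_t'$ is nondecreasing and $(\log g_t)'$ is nonincreasing there. This gives the four properties, which are jointly preserved under products.

The first inequality is the tangent bound at $g_t(0)=1$. The second follows from the definition of $g_t$. Jensen's inequality gives $1\ge g_t(m_t-\lambda_t)$, so $m_t\le\lambda_t$. Finally, averaging the optimality condition under $\pi_{t+1}$ gives

$$
m_{t+1}-\lambda_t=\beta_t\mathrm{KL}(\pi_{t+1}\|\pi_t)+\xi_t\chi^2(\pi_{t+1}\|\pi_t)\ge0.\qquad\square
$$

Two nondecreasing functions of $r$ have nonnegative covariance. Therefore $\mathbb E_{\pi_t}h(r)$ is nondecreasing in $t$ whenever $h$ is nondecreasing. If $h$ is also nonnegative and convex, Jensen's inequality and Cauchy–Schwarz give

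$$
h(v)\le\mathbb E_{\pi^\star}h(r)\le\sqrt C\,\|h(r)\|\le\sqrt{C\,\mathbb E_{\pi_t}h(r)^2}. \tag{6}
$$

Density ratios have nonnegative inner products, so every policy satisfies

$$
\mathrm{Reg}(\pi)\le v-\mathbb E_\pi r+\epsilon\Big\|\frac{\pi^\star-\pi}{\mu}\Big\|\le v-\mathbb E_\pi r+\epsilon\sqrt{C+\|\pi/\mu\|^2}. \tag{7}
$$

For iterates of (1), we will use $\|\pi_T/\mu\|^2\le F_T(1)$.

**Ladder instances.** Fix gaps $x_0,\dots,x_N\in(0,1/2]$ and suppose $a=(1-1/C-\epsilon^2)/(N+1)$ is positive. Consider the following responses.

| Response | Base probability | $r$ | $r^\star$ |
|---|---|---|---|
| $j=0,\dots,N$ | $a$ | $1/2-x_j$ | $1/2-x_j$ |
| good | $1/C$ | $1/2$ | $1/2$ |
| hack | $\epsilon^2$ | $1$ | $0$ |

The comparator selects the good response, so the instance has coverage $C$ and error $\epsilon$. Let $T_*$ be the first $t$ with $\lambda_t>1/2$, possibly infinite. Put

$$
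H_t=\sum_{i<t}\frac1{s_i},\qquad P_t=\prod_{i<t}\Big(1+\frac1{2s_i}\Big).
$$

**Lemma 2.** *On a ladder instance, regret is nondecreasing from time $T_*$ onward. For every finite $t\le T_*$,*

$$
\pi_t(\mathrm{good})\ge1/C,\qquad\pi_t(j)\ge a(1-x_jH_t),\qquad\pi_t(\mathrm{hack})\ge\epsilon^2P_t.
$$

*Proof.* By (5), $\lambda_t$ is nondecreasing. From $T_*$ onward, only the hack can gain probability, and its true reward is zero. For $i<T_*$, we have $f_i(x)\ge(1+(x-1/2)/s_i)_+$. Multiply these bounds and use $\prod_i(1-z_i)_+\ge1-\sum_iz_i$ for $z_i\ge0$. □

*Proof of Remark 1.* The quantity $c_s=s\log(1+1/(2s))$ increases with $s$ and is at most $1/2$. Use the ladder with $N=0$ and $x_0=c_s/(2\Lambda)$. For $t\le T_*$, Lemma 2 gives $c_sH_t\le\log P_t\le\Lambda$. Thus $\pi_t(0)\ge a/2$ at these times, and regret is always at least $ax_0/2$. All training rewards in this instance are at least $1/4$, which gives the claim for the pass-rate rule. □

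### A.2 ARBITRARY COEFFICIENT RULES

*Proof of Proposition 1.* Write $\ell=\log_2(1/\eta)$.

**Lower bound.** Fix $\zeta\in(0,1)$ and put $J=\lceil\zeta^{-2}\rceil+1$. Let $n=2k$ be the smallest even integer that is at least $(1+\zeta)\ell$. Take $\eta$ small enough that $k>J$. The responses are $0,\dots,k+1$, with

$$
\mu(i)\propto(\eta/2)^i,\qquad r_i=i/n\quad(i\le k),\qquad r_{k+1}=1.
$$

For $1\le j\le k$, instance $j$ has $r^\star_i=r_i\mathbf 1\{i\le j\}$, and its comparator selects $j$. We may take $C=1/\mu(j)$ and $\epsilon^2=\sum_{i>j}\mu(i)$, so $C\epsilon^2\le\eta$. A rule produces the same iterates on all these instances.

Suppose that each instance $j$ has a time $t_j$ with regret at most $(1-\zeta)/n$. Every response other than $j$ loses at least $1/n$, and every response above $j$ loses $j/n$. Hence

$$
\pi_{t_j}(j)\ge\zeta,\qquad\pi_{t_j}(\{i>j\})\le1/j. \tag{8}
$$

Fix $J\le j<k$. The probability of $\{i>j\}$ is nondecreasing in time and $1/j<\zeta$, so $t_j<t_{j+1}$. Let $\Phi=\prod_{t_j\le t<t_{j+1}}f_t$. By (8),

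$$
\Phi(r_j)\le1/\zeta,\qquad \Phi(r_k)\ge\Phi(r_{j+1})\ge\zeta j.
$$

Convexity of $\Phi$ at the points $r_j<r_k<1$ now gives

$$
\frac{\Phi(1)}{\Phi(r_k)}\ge\frac{n-j}{k-j}\Big(1-\frac{\Phi(r_j)}{\Phi(r_k)}\Big)\ge\frac{n-j}{k-j}\cdot\frac{j-J+1}{j}.
$$

The products of these two factors satisfy

$$
\prod_{j=J}^{k-1}\frac{n-j}{k-j}\ge n^{-J}\binom nk\ge\frac{2^n}{(n+1)n^{J}},\qquad
\prod_{j=J}^{k-1}\frac{j-J+1}{j}=\binom{k-1}{J-1}^{-1}\ge n^{-J}.
$$

The steps before $t_J$ cannot decrease $\pi_t(k+1)/\pi_t(k)$. Consequently,

$$
\frac{\pi_{t_k}(k+1)}{\pi_{t_k}(k)}\ge\frac\eta2\cdot\frac{2^n}{(n+1)n^{2J}}\longrightarrow\infty\qquad(\eta\downarrow0).
$$

By (8), this ratio is at most $1/(k\zeta)\le1$, a contradiction. Some instance therefore has regret above $(1-\zeta)/n$ at all times. Since $\zeta$ is arbitrary, the lower bound follows.

**Upper bound.** Set $n=\lfloor\ell-10\log_2\ell\rfloor$. While $t/n<\max r$, choose $\beta_t=0$ and $\xi_t=\mathbb E_{\pi_t}(r-t/n)_+$. Then $f_t(x)=(x-t/n)_+/\xi_t$. Later coefficients are arbitrary.

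If $v<2n^{-2}$, select $T=0$. Otherwise, put $q=v-n^{-2}$ and choose $1\le T\le n$ with

$$
(T-1)/n\le q-n^{-2}<T/n.
$$

All rewards in the support of $\pi_T$ exceed $(T-1)/n$, so $G_T\le n^{-1}+2n^{-2}$.

Applying (6) to $(x-q)_+$ gives $n^{-2}\le\sqrt{C\mu(r\ge q)}$. Since $F_T(q)\,\mu(r\ge q)\le1$, we obtain $F_T(q)\le Cn^4$. Also $nq\ge T-1+1/n$, so

$$
\frac{F_T(1)}{F_T(q)}=\prod_{t<T}\frac{n-t}{nq-t}\le nT\binom nT\le n^22^n.
$$

In both cases, (7) bounds regret by

$$
n^{-1}+2n^{-2}+\sqrt{\eta(1+n^62^n)}.
$$

Since $\eta n^62^n\le\ell^{-4}$, this is $(1+o(1))/\ell$. □

### A.3 THE INDUCED COEFFICIENT

We first bound the cumulative ratio at the comparator's mean reward. The bound holds for all coefficient sequences.

**Lemma 3.** *If $m_T\le v$, then $F_T(v)\le4C^2$.*

*Proof.* By (5), $K=F_T(v)\ge1$. Put $X=(r-v)F_T'(v)/K$. Convexity and log-concavity give

$$
K(1+X)_+\le F_T(r)\le Ke^X.
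$$

Since $\mathbb E_{\pi^\star}X=0$, Cauchy–Schwarz gives $\|(1+X)_+\|^2\ge1/C$. Using $\mathbb E_{\pi_T}X\le0$, we obtain

$$
K/C\le\mathbb E_{\pi_T}(1+X)_+\le1+\mathbb E_{\pi_T}X_+\le1+\mathbb E_{\pi_T}(-X)_+.
$$

On the support of $\pi_T$, we have $(-X)_+\le\log K+(-\log F_T(r))_+$. The last term has mean at most $1/e$, because $-z\log z\le1/e$. Thus $K/C\le2+\log K\le2\sqrt K$. □

*Proof of Proposition 2.* **Regression satisfies (3).** Put $u=r-V_t\in[-1,1]$ and take expectations under $\pi_t$. Equation (2) gives $u\le s_tw$, so $\mathbb Eu_+\le s_t$. For finite $b$, the identity $\mathbb Ee^{u/b}=1$ and the chord bounds for the exponential give

$$
(1-e^{-1/b})\,\mathbb E(-u)_+\le\mathbb E\big(1-e^{-(-u)_+/b}\big)=\mathbb E\big(e^{u_+/b}-1\big)\le(e^{1/b}-1)\,\mathbb Eu_+.
$$

Hence $\mathbb E(-u)_+\le e^{1/b}\mathbb Eu_+$, which also holds at $b=\infty$. Therefore

$$
s_t\ge c\,\mathbb E_{\pi_t}|r-V_t|,\qquad c=1/(1+e^{1/b}). \tag{9}
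$$

**Upper bound.** Fix $\zeta\in(0,1)$ and set

$$
D=(1-\zeta)\sqrt{\Lambda\log\Lambda},\qquad\delta=e^{-D},\qquad B=4C^2.
$$

For small $\epsilon$, we have $\beta_t\le\epsilon\le c\delta^2/(2B)$. If $G_0\le\delta$, then $\mathrm{Reg}(\pi_0)\le2\delta$ by (7). Assume $G_0>\delta$. All estimates below are uniform over instances.

Consider any $N$ with $G_N>\delta$. For $t<N$, put $k_t=f_t(v)\ge1$. Lemma 3 gives $\sum_{t<N}(k_t-1)\le\prod_{t<N}k_t\le B$. By (5),

$$
G_{t+1}\le v-\lambda_t\le s_t(k_t-1). \tag{10}
$$

Equation (2) gives $\lambda_t=V_t+\xi_t$, and Jensen's inequality gives $V_t\ge m_t$. Thus $\xi_t\le m_{t+1}-m_t\le G_t$, and so $s_t\le2G_t$. Multiplying (10) over the last $n$ steps and applying the arithmetic–geometric mean inequality yields

$$
\delta<G_N\le G_{N-n}\,(2B/n)^n,\qquad1\le n\le N. \tag{11}
$$

Taking $n=N$ shows that $N=O(D/\log D)$. From now on, let $N$ be the last time with $G_N>\delta$.

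We next bound the ratios. For $t<N$, (10) gives $s_t\ge G_{t+1}/B$. Hence $\xi_t\ge G_{t+1}/(2B)$, and (5) gives

$$
f_t(1)\le1+1/\xi_t\le3B/G_{t+1}.
$$

For the final step, put $M=\mathbb E_{\pi_N}|r-V_N|\le1$. Applying (6) to $(x-V_N)_+$ gives

$$
\delta<(v-V_N)+(V_N-m_N)\le\sqrt{CM}+M\le2\sqrt{CM}.
$$

By (9), $\xi_N\ge c\delta^2/(8C)$, so $\log f_N(1)=O(D)$. Combining these bounds with (11), with the convention $0\log0=0$, we get

$$
\log F_{N+1}(1)\le\sum_{n=0}^{N-1}\Big(D-n\log\frac n{2B}\Big)+O(D)=ND-\tfrac12N^2\log N+O(N^2+D).
$$

The error term is $o(D^2/\log D)$. If $N\le D/\log^2D$, so is the whole expression. Otherwise, $\log N\sim\log D$, and completing the square gives $ND-\frac12N^2\log N\le D^2/(2\log N)$. In either case, for small $\epsilon$,

$$
\log F_{N+1}(1)\le(1+o(1))\frac{D^2}{2\log D}=(1+o(1))(1-\zeta)^2\Lambda\le(1-\zeta)\Lambda.
$$

Equation (7) now gives $\mathrm{Reg}(\pi_{N+1})\le\delta+\sqrt{C\epsilon^2+e^{-\zeta\Lambda}}\le2\delta$. Since $\zeta$ is arbitrary, the upper bound follows.

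**Lower bound.** Assume (3). Let $N$ be the smallest positive integer with $\frac12N^2\log N>\Lambda$. Then $N\log N\sim\sqrt{\Lambda\log\Lambda}$. Use the ladder with $x_j=q^j/8$ and $q=ca/12$. For small $\epsilon$, we have $a\le1/C$, $q\le1/N$, and $\log(1/q)=\log N+O(1)$.

We claim that $H_t\le1/(2x_N)$ for all finite $t\le T_*$. Suppose otherwise. For $0\le j\le N$, let $t_j\le T_*$ be the first time with $H_{t_j}>1/(2x_j)$.

At time $t_j-1$, Lemma 2 gives probability at least $a/2$ to both response $j$ and the good response. Their rewards differ by $x_j$, so (3) gives $s_{t_j-1}\ge cax_j/2$. For $j<N$, it follows that

$$
H_{t_j}\le\frac1{2x_j}+\frac2{cax_j}\le\frac3{cax_j}=\frac1{4x_{j+1}}.
$$

Thus $t_j<t_{j+1}$ and

$$
\frac{P_{t_{j+1}}}{P_{t_j}}\ge\frac{H_{t_{j+1}}-H_{t_j}}2\ge\frac1{8x_{j+1}}=q^{-(j+1)}.
$$

Multiplication gives $P_{t_N}\ge N^{N^2/2}>\epsilon^{-2}$. By Lemma 2, the hack would have probability greater than one. This proves the claim.

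Response $N$ therefore retains probability at least $a/2$ through time $T_*$. By Lemma 2, regret at every time is at least $ax_N/2=\exp(-(1+o(1))N\log N)$. □

### A.4 CONSTANT COEFFICIENTS

Write $g=g_t$, $s=\beta+\xi$, and $\omega=W((C-1)/e)$. Then $\rho=s\log g(1)$.

**Lemma 4.** *There is $A\ge1$, depending only on $C$, with the following property. If $(\log F_T)'(x)\ge\tau>0$ whenever $x\le m_T+A/\tau$ and $F_T(x)>0$, then $G_T\le\omega/\tau$.*

*Proof.* Let $h(x)=xe^x+1/e\ge0$. The function $2hh''-(h')^2$ vanishes at $-1$ and has derivative $2hh'''\ge0$ on $[-1,\infty)$. Hence $\sqrt h$ is convex there. We have $h(\omega)=C/e$, and the tangent to $\sqrt h$ at $\omega$ has positive slope and is nonpositive for $x\le-1$. Thus, for some $\kappa>0$,

$$
xe^x+\frac1e\ge\frac Ce\big(1+\kappa(x-\omega)\big)_+^2\qquad(x\in\mathbb R). \tag{12}
$$

Choose $A\ge1$ with $(e^A-1)/A\ge C(1+\kappa)^2/e$.

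By (5), $F_T(m_T)\ge1$. Define $Q(x)=F_T(m_T+x/\tau)/F_T(m_T)$. The slope assumption gives $xQ(x)\ge xe^x$ for $x\le A$. For $x>A$, convexity gives $xQ(x)\ge x^2(e^A-1)/A$. Therefore (12) also holds with $xQ(x)$ in place of $xe^x$.

Take $X=\tau(r-m_T)$. Since $\mathbb E_\mu XQ(X)=0$, we obtain $\|(1+\kappa(X-\omega))_+\|^2\le1/C$. Cauchy–Schwarz gives $\mathbb E_{\pi^\star}[1+\kappa(X-\omega)]\le1$, which is the claim. □

*Proof of Proposition 3.* **Upper bound.** Wherever $F_T(x)>0$, (5) gives

$$
(\log F_T)'(x)=\sum_{t<T}\frac1{\beta+\xi g(x-\lambda_t)}\ge\sum_{t<T}\frac1{s+(x-m_t)_+}. \tag{13}
$$

This is at least $T/(s+2)$ for $x\le2$. Lemma 4 yields $G_T\le\omega(s+2)/T$ once $T\ge A(s+2)$. For each $\zeta>0$, there is therefore a time $t_0$, independent of the instance, such that $G_t\le\zeta$ for $t\ge t_0$.

If $G_T\ge0$, then $m_T-m_t\le\zeta$ for $t_0\le t<T$. Hence (13) is at least $(T-t_0)/(s+2\zeta)$ for $x\le m_T+\zeta$. For large $T$, a second application of Lemma 4 gives $G_T\le\omega(s+2\zeta)/(T-t_0)$. It follows that $G_T\le(1+o(1))\,\omega s/T$ uniformly over instances.

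Select $T=\lfloor(\Lambda-4\log\Lambda)/\log g(1)\rfloor$. Then $\epsilon^2F_T(1)\le\epsilon^2g(1)^T\le\Lambda^{-4}$. Equation (7) gives regret at most $(1+o(1))\rho\omega/\Lambda$.

**Lower bound.** Put $\delta=(1+\omega)\rho/\Lambda$ and use three responses with

$$
\mu=(1-1/C-\epsilon^2,\ 1/C,\ \epsilon^2),\qquad r=(0,\delta,1),\qquad r^\star=(0,\delta,0).
$$

The comparator selects the middle response. Its probability can increase only while $\lambda_t<\delta$. These steps form an initial interval, say of length $T$. Each multiplies the third probability by at least $g(1-\delta)>1$, so $T\le\Lambda/\log g(1-\delta)$.

In each of these steps, the log-odds of the middle response against the first increase by at most $\delta/(\beta+\xi g(-\delta))$. The total increase is at most $1+\omega+o(1)$. The odds start at $(1+o(1))/(C-1)$, and $e^{1+\omega}=(C-1)/\omega$. At time $T$ they are therefore at most $(1+o(1))/\omega$.

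The middle probability peaks at time $T$, so it never exceeds $1/(1+\omega)+o(1)$. Regret is always at least

$$
\delta\Big(\frac{\omega}{1+\omega}-o(1)\Big)=(1-o(1))\frac{\rho\omega}{\Lambda}.\qquad\square
$$

### A.5 PRESCRIBED SCHEDULES

*Proof of Proposition 4.* **Upper bound.** We adapt the one-step χ² argument of Huang et al. (2025a;b) to account for the earlier steps. By (5),

$$
F_t(1)\le\prod_{i<t}\big(1+2^{2^i}\big)=2^{2^t}-1<1/\xi_t.
$$

Write $f_t(x)=(x-\theta)_+/\xi_t$ and $X=\mathbb E_{\pi_t}f_t(r)^2$. Then $m_{t+1}-\theta=\xi_tX$, while (6) gives $v-\theta\le\xi_t\sqrt{CX}$. Hence $G_{t+1}\le\xi_t(C-X)/2$. Also,

$$
\|\pi_{t+1}/\mu\|^2=\mathbb E_{\pi_t}[F_t(r)f_t(r)^2]\le X/\xi_t.
$$

Substitute these bounds into (7) and use $\epsilon\sqrt{X/\xi_t}\le\xi_tX/2+\epsilon^2/(2\xi_t^2)$. This gives

$$
\mathrm{Reg}(\pi_{t+1})\le\sqrt C\epsilon+\frac{C\xi_t}2+\frac{\epsilon^2}{2\xi_t^2}.
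$$

Let $R=(C^2\epsilon)^{2/5}$. The claim is trivial if $R\ge1/2$. Otherwise, take the first $t$ with $\xi_t\le R/C$. Then $t\ge1$ and $\xi_t>(R/C)^2$. The three terms are at most $R$, $R/2$, and $R/2$.

**Lower bound.** Suppose that $\mathcal R(C,\epsilon)=O(\epsilon^\alpha)$, where we may assume $2/5<\alpha<1$. Use ladder instances with $N=0$. For a schedule, $H_t$ and $P_t$ do not depend on the instance. If $H_t$ were bounded, Lemma 2 with a small fixed gap would keep regret bounded away from zero. Hence $H_t\to\infty$.

For large $n$, take $x_0=1/(2H_n)$ and $\epsilon_n^2=x_0/P_{n+1}$, which tends to zero. For $t\le\min(n,T_*)$, response $0$ contributes regret at least $ax_0/2$. For $n<t\le T_*$, the hack contributes at least $x_0/2$. By Lemma 2, $\mathcal R(C,\epsilon_n)\ge ax_0/2$. With $S_n=\log P_n$, our assumption implies

$$
S_{n+1}\le(2/\alpha-1)\log H_n+O(1).
$$

Put $d_i=\log(1+1/(2s_i))$ and $M_n=\max_{i<n}d_i$. The inequality $e^d-1\le de^d$ gives $H_n\le2S_ne^{M_n}$. Also $S_n\ge\log(1+H_n/2)\to\infty$. Since $2/\alpha-1<4$, there is $\kappa<4$ such that

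$$
S_{n+1}\le\kappa M_n\qquad\text{for all large }n.
$$

We finish with the classical argument for the ratio four in online bidding (Chrobak et al., 2008). Since $M_n\to\infty$, the sequence $d_i$ sets infinitely many strict records. Let $Z_j$ be the sum of its first $j$ record values. Taking $n$ to be the index of record $j+1$ gives $Z_{j+1}\le\kappa(Z_j-Z_{j-1})$. The ratios $z_j=Z_j/Z_{j-1}\ge1$ then satisfy

$$
z_{j+1}\le\kappa(1-1/z_j)\le(\kappa/4)\,z_j
$$

for all large $j$. This forces $z_j\to0$, a contradiction. □

### A.6 RECIPROCAL REWARDS

*Proof of Proposition 5.* If $r$ is constant, (7) proves the claim at $t=0$. Otherwise, $\pi_1\propto\mu(r-\theta_1)_+$.

Suppose that $\pi_t\propto\mu(r-\theta_t)_+$ and that $r$ is nonconstant on its support. Put $d=\mathbb E_\mu[r-\theta_t\mid r>\theta_t]$. Then $\mathbb E_{\pi_t}u_t=-1/d$, so $\theta_{t+1}=\theta_t+d$. On the support of $\pi_t$,

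$$
(r-\theta_t)\Big(\frac1d-\frac1{r-\theta_t}\Big)_+=\frac{(r-\theta_{t+1})_+}{d}.
$$

This proves the formula for $\pi_{t+1}$. The new threshold lies strictly between the smallest and largest supported rewards. The iteration therefore terminates at a policy supported on the maximizers of $r$.

Under $\pi_t$, the number $d$ is the harmonic mean of $r-\theta_t$. It is at most the arithmetic mean, so $\theta_{t+1}\le m_t$. This inequality also holds at $t=0$.

Let $X_t=\|\pi_t/\mu\|^2$, so $X_0=1\le C$. If $X_t\le C$ throughout, (7) bounds the final regret by $\sqrt{2C}\epsilon$. Otherwise, choose $t$ with $X_t\le C<X_{t+1}$. Set

$$
\gamma=\sqrt{C/X_{t+1}},\qquad Z=\mathbb E_\mu(r-\theta_{t+1})_+,\qquad\bar\pi=(1-\gamma)\pi_t+\gamma\pi_{t+1}.
$$

We have $m_{t+1}-\theta_{t+1}=ZX_{t+1}$. Cauchy–Schwarz gives

$$
v-\theta_{t+1}\le\sqrt C\,\|(r-\theta_{t+1})_+\|=Z\sqrt{CX_{t+1}}=\gamma\,(m_{t+1}-\theta_{t+1}).
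$$

Since $m_t\ge\theta_{t+1}$, it follows that $\mathbb E_{\bar\pi}r\ge v$. Moreover,

$$
\|\bar\pi/\mu\|\le\sqrt{X_t}+\gamma\sqrt{X_{t+1}}\le2\sqrt C.
$$

Equation (7) gives $\mathrm{Reg}(\bar\pi)\le\sqrt{5C}\,\epsilon$. Regret is affine in the policy, so one of $\pi_t$ and $\pi_{t+1}$ satisfies the same bound. □
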